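\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Complexity of Locally Optimal Portfolio Selection with the Non-convex Fraction Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Locally Optimal Portfolio Selection}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study the time needed to compute a locally optimal portfolio in the four fraction-penalized mean-variance models of Cui, Peng, Zhang, Li and Wen, whose convergence theorem guarantees only stationarity. We assume that the second moments of the asset returns are at most $(1-\delta)\lambda a^{2}$, where $\lambda$ and $a$ are the parameters of the fraction penalty. Firstly, we prove that a local minimizer has fewer than $2/(\delta-3r)$ nonzero positions of size below $r/a$, for $r<\delta/3$, and we show by an example that nearly $2/\delta$ positions can be arbitrarily small. Secondly, we give an algorithm which finds a portfolio within distance $\varepsilon$ of a true local minimizer in time $(LB/\delta)^{O(1/\delta)}$. Here $L$ is the binary length of the input, including $\varepsilon$, and $B$ bounds $a\|x\|_{\infty}$ on a level set; one may take $B=\lceil a\rceil$ in the constrained model without short-selling. Finally, we prove that the order of this exponent is optimal under the Exponential Time Hypothesis. There is an absolute constant $c>0$ such that, for every small fixed $\delta$ and each of the four models, no algorithm runs in time $O(L^{c/\delta})$, even when $a=\lambda=1$, $B=2$ and $\varepsilon=\delta^{2}$.
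\keywords{Sparse portfolio selection\and Non-convex fraction function\and Local minimizer\and Budget constraint\and Exponential Time Hypothesis}
\subclass{90C26\and 90C60\and 91G10}
\end{abstract}

\section{Introduction}\label{sec1}
The mean-variance model of Markowitz \cite{mark} selects a portfolio of least variance under a return constraint and a budget constraint. Its solution usually holds almost every asset, while a limit on the number of assets makes the problem NP-hard \cite{bien}. The $\ell_{1}$ penalty of \cite{bro} is a convex substitute for such a limit, but it is constant on the portfolios without short positions. For this reason Cui, Peng, Zhang, Li and Wen \cite{cui} penalize the weights by $\lambda\sum_{i}a|x_{i}|/(1+a|x_{i}|)$. They move the two constraints into a quadratic term with a large weight $\eta$, and propose two thresholding algorithms, IFPT and INFPT. They bound the nonzero entries of an optimal solution from below \cite[Theorem 2]{cui}, and prove that the accumulation points of IFPT are stationary \cite[Theorem 9]{cui}. The first result becomes void when $\eta$ is large, and the second does not give local optimality. We ask how far these two results can be improved.

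Global minimization with concave penalties is strongly NP-hard in wide generality \cite{chen17}, so the known efficient methods aim at local conditions. Interior point algorithms reach approximate first-order or second-order points in time polynomial in the inverse tolerance \cite{ge,hae}, and Chen, Li, Tolman, Wang and Ye \cite{chen13} give such an algorithm for $\ell_{p}$-penalized portfolios. These guarantees do not place the output near a local minimizer. For unconstrained $\ell_{p}$ least squares, Hu, Li, Meng and Yang \cite{hu} prove that a stationary point is a local minimizer exactly when the Hessian on its support is positive definite. This criterion fails in the models of \cite{cui} (see Remark \ref{rem1}). For quadratic programs, it is NP-hard to test local optimality \cite{mur}, and Ahmadi and Zhang \cite{az} prove that it is NP-hard to find a point near any local minimizer. According to \cite{land}, a local minimizer of a quadratic program can be computed in polynomial time when there is one negative eigenvalue, and the task is NP-hard when there are two.

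The objectives of \cite{cui} are not quadratic, and their Hessians can have any number of negative eigenvalues. We show that the cost of local minimization is governed by the relative margin $\delta$ by which $\lambda a^{2}$ exceeds the second moments of the returns. The budget constraint allows a group of about $1/\delta$ assets to enter a portfolio together with arbitrarily small weights, and an algorithm has to search for such a group. Given a bound $B$ for $a\|x\|_{\infty}$ on a level set, we locate a local minimizer in time $(LB/\delta)^{O(1/\delta)}$, where $L$ is the input length (Theorem \ref{thm3}). The dependence on $\eta$ and on the accuracy is only through their binary lengths. Under the Exponential Time Hypothesis, an exponent of order $1/\delta$ is necessary already for $B=2$ (Theorem \ref{thm5}). To our knowledge, neither bound was known for a portfolio model with a concave penalty.

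Section \ref{sec2} recalls the models and states the computational problem. Section \ref{sec3} counts the small positions of a local minimizer, and shows that an almost locally optimal portfolio with few small positions lies near a locally optimal one. Section \ref{sec4} presents the algorithm, Section \ref{sec5} proves the lower bound, and Section \ref{sec6} concludes.

\section{Sparse portfolio selection models}\label{sec2}
\subsection{The four fraction models}
Let $R\in\mathbb{R}^{T\times n}$ contain the returns of $n$ assets in $T$ periods, let $\mu$ be the vector of mean returns, and let $\beta$ be the target return. Write $e$ for a vector of ones, $A=(\mu,e)^{\top}$ and $b=(\beta,1)^{\top}$. For $a,\lambda,\eta>0$ put
$$P_{a}(x)=\sum_{i=1}^{n}\frac{a|x_{i}|}{1+a|x_{i}|},\qquad C_{\lambda}(x)=\frac{1}{T}\|Rx-\beta e\|_{2}^{2}+\lambda P_{a}(x).$$
The \emph{constrained} and the \emph{penalized} model of \cite{cui} are
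$$(FP_{a,\lambda})\quad\min_{Ax=b}C_{\lambda}(x),\qquad\quad(FP_{a,\lambda,\eta})\quad\min_{x\in\mathbb{R}^{n}}C_{\lambda}(x)+\eta\|Ax-b\|_{2}^{2}.$$
The models $(FP^{\geq}_{a,\lambda})$ and $(FP^{\geq}_{a,\lambda,\eta})$ have the additional constraint $x\geq0$.

\subsection{The local minimization problem}
\begin{definition}\label{def1}
An instance has \emph{margin} $\delta\in(0,1)$ if
\begin{equation}\label{margin}
\frac{1}{T}\|R_{:,i}\|_{2}^{2}\leq(1-\delta)\lambda a^{2},\qquad i=1,\dots,n.
\end{equation}
\end{definition}

This condition does not involve $\eta$. For given $R$, $\lambda$ and $\delta$ it holds for all large $a$, which is the range where $P_{a}$ approximates the $\ell_{0}$-norm.

\begin{definition}\label{def2}
The input of the \emph{local minimization problem} consists of an instance of one of the four models with margin $\delta$, an accuracy $\varepsilon>0$, a feasible point $x^{0}$, and an integer $B\geq1$ such that $a\|x\|_{\infty}\leq B$ for every feasible $x$ whose objective value is at most that of $x^{0}$. All these data are rational, and $L$ is their total binary length. The output is a point within $\ell_{1}$-distance $\varepsilon$ of some local minimizer.
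\end{definition}

In $(FP^{\geq}_{a,\lambda})$ one can take $B=\lceil a\rceil$. In $(FP^{\geq}_{a,\lambda,\eta})$ with $|\beta|\leq1\leq\eta$ one can take $x^{0}=0$ and $B=\lceil3a\rceil$, since $(e^{\top}x-1)^{2}\leq3$ on the level set. When short-selling is allowed, some $B$ exists if $\ker R\cap\ker A=\{0\}$.

\subsection{A common normal form}
We take $ax$ as the new variable, call it $x$ again, and divide the objective by $\lambda$. Each model becomes
\begin{equation}\label{normal}
\min_{x\in X}\ F(x)=G(x)+\sum_{i=1}^{n}\rho(x_{i}),\qquad\rho(t)=\frac{|t|}{1+|t|}.
\end{equation}
Here $X$ is a polyhedron, and $G\geq0$ is a quadratic function with quadratic part $x^{\top}Hx$. With $Q=R^{\top}R/(\lambda a^{2}T)$ we have
\begin{equation}\label{facts}
0\preceq Q\preceq H,\qquad Q_{ii}\leq1-\delta,\qquad h^{\top}Hh=h^{\top}Qh\ \ \text{if }Ah=0.
\end{equation}
On each closed orthant $F$ agrees with a smooth function whose Hessian is $2(H-D(x))$, where $D(x)=\mathrm{Diag}((1+|x_{i}|)^{-3})$. We write
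$$\mathcal{N}(x,t)=\{z\in X:\|z-x\|_{1}\leq t\}.$$
We also fix an integer $\Lambda=2^{L^{O(1)}}\geq16n$ with two properties. The function $F$ is $\Lambda$-Lipschitz for the $\ell_{1}$-norm on $\{\|x\|_{\infty}\leq B+3\}$. Moreover, a point which satisfies the equations of $X$ and violates its sign constraints by at most $\upsilon$ is within $\ell_{1}$-distance $\Lambda\upsilon$ of $X$. The second property is Hoffman's error bound \cite{hof}, whose constant is bounded by subdeterminants \cite[Chapter 10]{sch}. The lemmas of Sections \ref{sec3} and \ref{sec4} refer to the form (\ref{normal}).

\section{Properties of locally optimal portfolios}\label{sec3}
\subsection{The number of small positions}
The proof of \cite[Theorem 2]{cui} gives
$$(1+a|x_{i}^{\ast}|)^{2}\geq\frac{\lambda a^{2}}{\frac{1}{T}\|R_{:,i}\|_{2}^{2}+\eta\|A_{:,i}\|_{2}^{2}}$$
on the support of an optimal solution. This carries no information once $\eta\geq\lambda a^{2}$. We first show what survives for all $\eta$. The trace argument below follows the one used for the $\ell_{p}$ penalty in \cite[Theorem 3.1]{chen13}.

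\begin{lemma}\label{lem1}
Let $0<r<\delta/3$, $p\in\{2,3\}$ and $x\in X$. Let $\mathcal{J}$ be a set of at least $p/(\delta-3r)$ indices with $0<|x_{i}|<r$. Then there is $h\neq0$ supported in $\mathcal{J}$, with $Ah=0$ and, if $p=3$, also $\sign(x)^{\top}h=0$, such that $F$ is strictly concave on the segment
$$\{x+th:\ 0\leq\sign(x_{i})(x_{i}+th_{i})\leq r\ \text{ for all }i\in\mathcal{J}\}.$$
This segment lies in $X$, and $x$ is not one of its end points.
\end{lemma}

\begin{proof}
The linear conditions on $h$ define a subspace of $\mathbb{R}^{\mathcal{J}}$ of dimension at least $|\mathcal{J}|-p$. Suppose that $h^{\top}Qh\geq(1-3r)\|h\|_{2}^{2}$ on this subspace. Since $Q\succeq0$,
$$(|\mathcal{J}|-p)(1-3r)\leq\sum_{i\in\mathcal{J}}Q_{ii}\leq|\mathcal{J}|(1-\delta),$$
so $|\mathcal{J}|(\delta-3r)<p$, contrary to the assumption. Hence the subspace contains $h$ with $h^{\top}Hh=h^{\top}Qh<(1-3r)\|h\|_{2}^{2}$. On the segment, $D_{ii}\geq(1+r)^{-3}\geq1-3r$ for $i\in\mathcal{J}$, and therefore $h^{\top}(H-D)h<0$. The last assertion is clear. \qed
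\end{proof}

A strictly concave function has no local minimizer inside a segment. Thus the case $p=2$ gives the following result in the original variables.

\begin{theorem}\label{thm1}
(Small positions) Suppose that (\ref{margin}) holds and $0<r<\delta/3$. In each of the four models, and for every $\eta>0$, a local minimizer has fewer than $2/(\delta-3r)$ entries with $0<|x_{i}|<r/a$.
\end{theorem}

The limiting count $2/\delta$ cannot be lowered, apart from rounding.

\begin{theorem}\label{thm2}
Let $m$ be an integer with $4\leq m<1/\delta$, and let $a=\lambda=1$. For every sufficiently small $t>0$ there is an instance with margin $\delta$ in which $(FP_{a,\lambda})$ and $(FP^{\geq}_{a,\lambda})$ have a strict local minimizer with $2m$ entries equal to $t$.
\end{theorem}

\begin{proof}
Choose $c>1$ with $c(1-1/m)<1-\delta$. Take two uncorrelated blocks of $m+1$ assets, each with the block diagonal covariance matrix $\mathrm{Diag}(v,\,c(I_{m}-ee^{\top}/m))$. Let the means be $\mu_{0}>0$ in one block and $-\mu_{0}$ in the other, and let $\beta=0$. The constraints say that each block has total weight $1/2$, and the objective is the variance plus $P_{1}$.

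Give each block the weights $(1/2-mt,t,\dots,t)$. This point is stationary if $v$ is defined by
$$2v(1/2-mt)+(3/2-mt)^{-2}=(1+t)^{-2}.$$
As $t\to0$ we have $v\to5/9<1-\delta$, so (\ref{margin}) holds for small $t$ and $\mu_{0}$. A feasible direction in a block has the form $(-s,\,se/m+h)$ with $e^{\top}h=0$. Half of the Hessian form on these directions tends to
$$\Big(\frac{5}{9}-\frac{8}{27}-\frac{1}{m}\Big)s^{2}+(c-1)\|h\|_{2}^{2},$$
which is positive definite because $7/27>1/4$. \qed
\end{proof}

\subsection{Almost local optimality leads to a local minimizer}
From here to the end of Section \ref{sec4} we set
$$r=\delta/6,\qquad k=\lceil6/\delta\rceil,$$
so that Lemma \ref{lem1} applies with $p=3$ whenever $|\mathcal{J}|\geq k$. For $x\in X$ let
$$\mathcal{T}(x,t)=\{\|z-x\|_{1}:\ z\in\mathcal{N}(x,t),\ F(z)\leq F(x)\}.$$
If $s\in[0,t]\setminus\mathcal{T}(x,t)$, then a minimizer of $F$ on $\mathcal{N}(x,s)$ is at distance less than $s$ from $x$, and so it is a local minimizer on $X$. The next lemma shows that most radii have this property when $x$ is almost locally optimal. It rests on the negative sign of the fourth derivative of the penalty, which was used in \cite{hu} to prove nondegeneracy for the $\ell_{p}$ penalty.

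\begin{lemma}\label{lem2}
Let $x\in X$ satisfy $\|x\|_{\infty}\leq B+1$ and have fewer than $2k$ entries with $0<|x_{i}|<r/2$. Let $0<\xi\leq t\leq r/4$, and suppose that $F\geq F(x)-\xi$ on $\mathcal{N}(x,3t)$. Then $\mathcal{T}(x,t)$ is covered by $K(\xi)$ closed intervals of length $\ell(\xi)$, where
$$K(\xi)=\big(L+\lceil\log_{2}(1/\xi)\rceil\big)^{C_{1}k},\qquad\ell(\xi)=2n(B+3)^{2}\xi^{1/4},$$
and the integer $C_{1}$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $z\in\mathcal{N}(x,t)$ with $F(z)\leq F(x)$. If $z$ has at least $k$ nonzero entries outside $\supp(x)$, apply Lemma \ref{lem1} to these entries. The sum of their absolute values is constant on the segment and is less than $r$. Hence $\|z-x\|_{1}$ is constant there, and each end point has a new zero entry. One end point does not increase $F$. By repetition, every number in $\mathcal{T}(x,t)$ is attained by such a point $z$ with fewer than $3k$ nonzero entries outside $\mathcal{I}=\{i:|x_{i}|\geq r/2\}$. We consider only these points.

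Put $\upsilon=\xi/\Lambda^{2}$. The \emph{type} of $z$ records the indices $i\notin\mathcal{I}$ with $z_{i}\neq0$, the sign of each such $z_{i}$, and which of the intervals $(0,\upsilon],(\upsilon,2\upsilon],(2\upsilon,4\upsilon],\dots$ contains $|z_{i}|$. We call $i$ \emph{tiny} if it is the first interval. Since these entries are less than $1$ in absolute value, the number of types is at most $(1+2n(2+\log_{2}(1/\upsilon)))^{3k}\leq K(\xi)$. It suffices to show that $\|z'-z\|_{1}\leq\ell(\xi)$ for two points of the same type.

Let $d=z'-z$ and $f(s)=F(z+sd)-F(x)$ for $-1/2\leq s\leq3/2$. In this range $\|z+sd-x\|_{1}\leq2t\leq r/2$. The entries which are not tiny do not change sign, and the tiny entries have absolute value at most $2\upsilon$. The point $z+sd$ satisfies the equations of $X$ and violates its sign constraints by at most $\upsilon$. It is therefore within distance $\xi/\Lambda$ of a point of $\mathcal{N}(x,3t)$, and so $f(s)\geq-2\xi$. Since $f(0)\leq0$ and $f(1)\leq0$,
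\begin{equation}\label{fourth}
f(-\tfrac12)-4f(0)+6f(\tfrac12)-4f(1)+f(\tfrac32)\geq-16\xi.
\end{equation}

The quadratic function $G$ contributes nothing to this fourth difference. The tiny entries contribute at most $16n\upsilon\leq\xi$ in total. On each half-line $\rho''''(u)=-24(1+|u|)^{-5}$, so every other entry contributes at most $-24(d_{i}/2)^{4}(B+3)^{-5}$. Thus (\ref{fourth}) gives $d_{i}^{4}\leq\frac{34}{3}(B+3)^{5}\xi$ for these entries, while $|d_{i}|\leq\upsilon$ for the tiny ones. In both cases $|d_{i}|\leq\ell(\xi)/n$. \qed
\end{proof}

\section{An algorithm for computing a local minimizer}\label{sec4}
In this section, we build a procedure which either lowers $F$ or verifies the hypothesis of Lemma \ref{lem2}, and then we iterate it. We use three standard facts about rational data. A convex quadratic program can be solved exactly in polynomial time \cite{ktk}. Gaussian elimination either shows that a quadratic form is nonnegative on a subspace, or finds a rational vector of the subspace on which it is negative. Given a separation oracle for a closed convex subset of a known ball, and a number $\omega>0$, the ellipsoid method either finds a point of the set or shows that its volume is at most $\omega$, in oracle-polynomial time \cite[Chapter 3]{gls}.

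\subsection{Minimization near a given portfolio}
The first lemma uses the convexity of the part of an orthant where the Hessian is positive semidefinite. This was observed for the $\ell_{p}$ penalty in \cite[Corollary 3.3]{hu}.

\begin{lemma}\label{lem3}
Let $\Phi$ be a nonempty rational polytope, given by linear constraints and at most one $\ell_{1}$-ball constraint, which lies in a closed orthant and in $\{\|z\|_{\infty}\leq B+1\}$. Let $0<\zeta<1$ be rational. In time polynomial in $L$ and in the lengths of $\Phi$ and $\zeta$, one can find $z\in\Phi$ such that $F(z)\leq F(z^{\ast})+\zeta$ for every local minimizer $z^{\ast}$ of $F|_{\Phi}$ in the relative interior of $\Phi$.
\end{lemma}

\begin{proof}
We compute the affine hull of $\Phi$ and work in it. Let $\mathcal{L}$ be its direction space, which we may assume to be nonzero. Put $\omega=\zeta/(4n(B+1)^{2})$, $F_{\omega}(z)=F(z)+\omega\|z\|_{2}^{2}$ and
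$$\mathcal{K}=\{z\in\Phi:\ h^{\top}D(z)h\leq h^{\top}(H+\omega I)h\ \text{ for all }h\in\mathcal{L}\}.$$
Each function $z\mapsto h^{\top}D(z)h$ is convex on the orthant. Hence $\mathcal{K}$ is convex, and $F_{\omega}$ is convex on $\mathcal{K}$. The set $\mathcal{K}_{c}=\{z\in\mathcal{K}:F_{\omega}(z)\leq c\}$ has a polynomial separation oracle. Outside $\Phi$ we use a violated linear constraint. In $\Phi\setminus\mathcal{K}$ we find a violating $h$ and use the gradient of $h^{\top}D(\cdot)h$. In $\mathcal{K}\setminus\mathcal{K}_{c}$ we use the gradient of $F_{\omega}$. If such a gradient is orthogonal to $\mathcal{L}$, then $\mathcal{K}_{c}$ is empty.

At a point $z^{\ast}$ as in the statement, $H-D(z^{\ast})$ is positive semidefinite on $\mathcal{L}$. By the Lipschitz continuity of $D$ and $F$, there is a known $\vartheta>0$ of polynomial length such that
$$z^{\ast}+\vartheta(\Phi-z^{\ast})\subseteq\mathcal{K}_{c}\qquad\text{for all }c\geq F(z^{\ast})+\zeta/2.$$
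The polytope $\Phi$ contains a simplex of its own dimension whose vertices have polynomial length. So the volume of $\mathcal{K}_{c}$ has a positive lower bound of polynomial length, and the ellipsoid method finds a point of $\mathcal{K}_{c}$ at each of these levels.

If the method fails at a level above $\max_{\Phi}F+\zeta$, there is no $z^{\ast}$ and we return any point of $\Phi$. Otherwise we bisect over the multiples of $\zeta/2$, noting that negative levels fail. We obtain a level $c$ where the method finds a point $z$, while it fails at $c-\zeta/2$. Then $F(z)\leq c<F(z^{\ast})+\zeta$. \qed
\end{proof}

We call $x\in X$ \emph{reduced} if it has fewer than $k$ entries with $0<|x_{i}|<r$. Any point can be made reduced, without increasing $F$, by at most $n$ moves to the better end point of the segment in Lemma \ref{lem1}. The direction of each move can be taken integral of length $L^{O(1)}$, so the moves add only $L^{O(1)}$ bits to a common denominator. For a reduced point put
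$$\mathcal{I}=\{i:|x_{i}|\geq r\},\qquad\mathcal{J}=\{i:0<|x_{i}|<r\},\qquad\mathcal{Z}=\{i:x_{i}=0\}.$$
A vector $\sigma\in\{-1,0,1\}^{n}$ is \emph{admissible} if it agrees with $\sign(x)$ on $\mathcal{I}$ and has fewer than $k$ nonzero entries in $\mathcal{Z}$. There are at most $3^{k}(2n+1)^{k}$ such vectors. Let $O_{\sigma}=\{z:\sigma_{i}z_{i}=|z_{i}|\text{ for all }i\}$, and set
$$\kappa=\frac{r^{2}}{2n(B+1)^{5}},\qquad\tau=\frac{\kappa}{12n},\qquad\theta=\frac{\kappa\tau}{16n^{2}}.$$

\begin{lemma}\label{lem4}
Let $x\in X$ be rational and reduced, with $\|x\|_{\infty}\leq B$, and let $0<\xi\leq\kappa\tau^{3}/4$ be rational. In time $(2n)^{O(k)}$ times a polynomial in $L$ and in the lengths of $x$ and $\xi$, one can either find $x'\in X$ with $F(x')\leq F(x)-\xi/2$, or conclude that $F\geq F(x)-\xi$ on $\mathcal{N}(x,\theta)$.
\end{lemma}

\begin{proof}
Write $D=D(x)$, $y_{i}=1+|x_{i}|$ and $V=\{h:\supp(h)\subseteq\mathcal{I},\ Ah=0\}$.

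1) We test whether
\begin{equation}\label{curv}
h^{\top}(Q-D)h\geq\kappa\|h\|_{2}^{2}\qquad\text{for all }h\in V.
\end{equation}
If not, scale a violating $h$ so that $\|h\|_{\infty}=r$. Then $x\pm h\in X$, and
\begin{align*}
\frac{F(x+h)+F(x-h)}{2}-F(x)&=h^{\top}(Q-D)h-\sum_{i\in\mathcal{I}}\frac{h_{i}^{4}}{y_{i}^{3}(y_{i}^{2}-h_{i}^{2})}\\
&\leq\kappa nr^{2}-\frac{r^{4}}{(B+1)^{5}}=-\kappa nr^{2}\leq-\xi.
\end{align*}
One of $x\pm h$ serves as $x'$. So we may assume (\ref{curv}).

2) We minimize over $X$ the local linear approximation \cite{zou}
$$\widehat{F}(z)=G(z)+\sum_{i}\Big(\rho(x_{i})+\frac{|z_{i}|-|x_{i}|}{y_{i}^{2}}\Big)=F(z)+\sum_{i}\frac{(|z_{i}|-|x_{i}|)^{2}}{y_{i}^{2}(1+|z_{i}|)}.$$
This is a convex quadratic program. If its value is at most $F(x)-\xi$, its solution serves as $x'$. So we may assume $\widehat{F}\geq F(x)-\xi$ on $X$.

Let $z=x+d\in X$ with $\|d\|_{2}=\tau$. Since $\widehat{F}(z)-z^{\top}Qz$ is convex,
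$$F(x)-\xi\leq\widehat{F}(x+\tau d)\leq(1-\tau)F(x)+\tau\widehat{F}(z)-\tau(1-\tau)d^{\top}Qd.$$
Also $1+|z_{i}|\geq(1-\tau)y_{i}$, which gives $\widehat{F}(z)-F(z)\leq(1+2\tau)d^{\top}Dd$. Using $Q\preceq nI$ and $D\preceq I$, we obtain
\begin{equation}\label{sphere}
\begin{aligned}
F(z)-F(x)&\geq d^{\top}(Q-D)d-(n+2)\tau^{3}-\xi/\tau\\
&\geq d^{\top}(Q-D)d-\kappa\tau^{2}/2.
\end{aligned}
\end{equation}

3) Let $\pi$ be the orthogonal projection onto $V^{\perp}$, and let
$$\Pi=\Big\{z\in X:\ |(\pi(z-x))_{i}|\leq\theta\ \text{ for }i\in\mathcal{I}\cup\mathcal{J},\ \ \sum_{i\in\mathcal{Z}}|z_{i}|\leq\theta\Big\}.$$
Note that $\pi$ fixes the coordinates outside $\mathcal{I}$. If $z=x+d\in\Pi$ and $\|d\|_{2}=\tau$, then $w=\pi d$ satisfies $\|w\|_{2}\leq n\theta$. By (\ref{curv}) and $\|Q-D\|_{2}\leq n$,
\begin{align*}
d^{\top}(Q-D)d&\geq\kappa(\tau^{2}-\|w\|_{2}^{2})-2n\tau\|w\|_{2}-n\|w\|_{2}^{2}\\
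&\geq\kappa\tau^{2}-4n^{2}\tau\theta=3\kappa\tau^{2}/4,
\end{align*}
and (\ref{sphere}) gives $F(z)>F(x)$.

Let $z^{\ast}$ minimize $F$ on $\Pi\cap\{\|z-x\|_{2}\leq\tau\}$, a set which contains $\mathcal{N}(x,\theta)$. We have shown that $\|z^{\ast}-x\|_{2}<\tau$, so $z^{\ast}$ is a local minimizer on $\Pi$. It has fewer than $k$ nonzero entries in $\mathcal{Z}$, because otherwise Lemma \ref{lem1} would give a segment through $z^{\ast}$, lying in $\Pi$, on which $F$ is strictly concave. As $\tau<r$, the vector $\sign(z^{\ast})$ is admissible.

4) The linear forms $d\mapsto(\pi d)_{i}$, $i\in\mathcal{I}\cup\mathcal{J}$, span a space of dimension at most $|\mathcal{J}|+2\leq k+1$. For each admissible $\sigma$, list the polytopes obtained from
$$\Pi\cap O_{\sigma}\cap\{\|z-x\|_{\infty}\leq\tau\}$$
by imposing at most $k+1$ equations $(\pi(z-x))_{i}=\pm\theta$, and possibly the equation $\sum_{i\in\mathcal{Z}}\sigma_{i}z_{i}=\theta$. The list has $(2n)^{O(k)}$ members.

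Consider the member given by $\sigma=\sign(z^{\ast})$, by a basis of the forms whose constraints are active at $z^{\ast}$, and by the last equation if $z^{\ast}$ satisfies it. Every constraint active at $z^{\ast}$ holds with equality on this whole polytope, so $z^{\ast}$ is in its relative interior. We apply Lemma \ref{lem3} with $\zeta=\xi/2$ to every nonempty member, and let $x'$ be the best output. Then $F(x')\leq\min_{\mathcal{N}(x,\theta)}F+\xi/2$. Either $F(x')\leq F(x)-\xi/2$, or the second conclusion holds. \qed
\end{proof}

\subsection{The algorithm and its running time}
Put $t=\theta/3$ and $\xi=(LBk)^{-C_{2}k}$. The numbers $1/\kappa$, $1/\tau$ and $1/\theta$ are $(LBk)^{O(1)}$, and $K(\xi)\leq(2C_{2}(LBk)^{2})^{C_{1}k}$. Hence, for a sufficiently large absolute integer $C_{2}$,
\begin{equation}\label{xi}
\xi\leq\min\{t,\kappa\tau^{3}/4\},\qquad K\ell(\xi)<\Delta,\qquad\text{where }K=K(\xi),\ \ \Delta=\frac{t}{8K}.
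\end{equation}
Next put $t'=\min\{\Delta/3,a\varepsilon\}$, and choose a rational $\zeta>0$ of length $(Lk)^{O(1)}$ with
\begin{equation}\label{zeta}
2\zeta\leq t',\qquad K(2\zeta)\,\ell(2\zeta)<t'.
\end{equation}
The first loop of Algorithm \ref{alg1} works at the moderate accuracy $\xi$. The second loop passes to the accuracy $\zeta$ without further descent steps. To \emph{round} a point $x'\in X$, we take a closed cube containing $x'$ in the grid of mesh $\xi/(4n\Lambda)$, and compute a vertex of its intersection with $X$.

\begin{algorithm}[h!]
\caption{: Local minimization of the problem (\ref{normal})}
\label{alg1}
\begin{algorithmic}
\STATE Initialize: let $x$ be the better of $x^{0}$ and a minimizer of $G$ on $X$;
\REPEAT
\STATE make $x$ reduced and apply Lemma \ref{lem4};
\STATE if a point $x'$ is found, round it and take the result as $x$;
\UNTIL{no point $x'$ is found}
\FOR{$j=1,\dots,8K$}
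\STATE apply Lemma \ref{lem3} to each nonempty $\mathcal{N}(x,j\Delta)\cap O_{\sigma}$ with $\sigma$ admissible;
\STATE let $z^{j}$ be the output with the least value of $F$;
\ENDFOR
\STATE \textbf{return}: $z^{j}$ for the least $j\leq8K-2$ with $F(z^{j})\leq F(z^{j+2})+\zeta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm3}
(Upper bound) For each of the four models, Algorithm \ref{alg1} solves the local minimization problem of Definition \ref{def2} in $(LB/\delta)^{O(1/\delta)}$ bit operations, and its output is feasible.
\end{theorem}

\begin{proof}
1) Since $0\leq\sum_{i}\rho(x_{i})\leq n$, the initial value exceeds $\inf_{X}F$ by at most $n$. Rounding raises $F$ by at most $\xi/4$, so each round except the last lowers $F$ by at least $\xi/4$. Thus all iterates satisfy $\|x\|_{\infty}\leq B$, and there are at most $1+4n/\xi$ rounds. The rounding keeps the length of the iterates at $(Lk)^{O(1)}$. The bound on the running time now follows from Lemmas \ref{lem3} and \ref{lem4}.

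2) When the first loop stops, Lemma \ref{lem2} applies to $x$, $t$ and $\xi$. Write $\mathcal{T}=\mathcal{T}(x,t)$ and $m(s)=\min_{\mathcal{N}(x,s)}F$. Let $s\in[0,j\Delta]\setminus\mathcal{T}$. Then $m(s)$ is attained at a local minimizer $z^{\ast}$ on $X$ with $\|z^{\ast}-x\|_{1}<s$. By Lemma \ref{lem1}, $\sigma=\sign(z^{\ast})$ is admissible, and $z^{\ast}$ lies in the relative interior of $\mathcal{N}(x,j\Delta)\cap O_{\sigma}$. Therefore
\begin{equation}\label{zj}
m(j\Delta)\leq F(z^{j})\leq m(s)+\zeta\qquad\text{for all }s\in[0,j\Delta]\setminus\mathcal{T}.
\end{equation}

3) Each of the $K$ intervals covering $\mathcal{T}$ meets at most two of the $4K$ intervals $[2i\Delta,(2i+2)\Delta]$ in $[0,t]$. So some $[j\Delta,(j+2)\Delta]$ misses $\mathcal{T}$, and $j\geq1$ because $0\in\mathcal{T}$. For this index $m(j\Delta)=m((j+2)\Delta)$, and (\ref{zj}) gives $F(z^{j})\leq F(z^{j+2})+\zeta$. Hence the algorithm returns a point.

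4) Let $z=z^{j}$ be the returned point. By (\ref{xi}), the interval $[(j+1)\Delta,(j+2)\Delta]$ is not contained in $\mathcal{T}$. So (\ref{zj}) yields
$$F(z)\leq F(z^{j+2})+\zeta\leq m((j+1)\Delta)+2\zeta,$$
and in particular $F\geq F(z)-2\zeta$ on $\mathcal{N}(z,\Delta)$. The entries of $z$ in $\mathcal{I}$ have absolute value at least $r/2$, and $z$ has fewer than $2k$ other nonzero entries. Thus Lemma \ref{lem2} applies to $z$, $t'$ and $2\zeta$. By (\ref{zeta}), $\mathcal{T}(z,t')\neq[0,t']$. Hence there is a local minimizer within distance $t'\leq a\varepsilon$ of $z$, which is distance at most $\varepsilon$ in the original variables. \qed
\end{proof}

By Theorem \ref{thm1}, a local minimizer of $(FP^{\geq}_{a,\lambda})$ holds $O((1+a)/\delta)$ assets, and listing all supports of that size would give an exponent growing with $a$. The exponent in Theorem \ref{thm3} depends on neither $a$ nor $\eta$.

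\section{A lower bound for all algorithms}\label{sec5}
In this section, we construct markets in which every local minimizer reveals whether a given formula is satisfiable. We use the theorem of Motzkin and Straus \cite{ms}: if a graph has clique number $\omega$ and $\bar{A}$ is the adjacency matrix of its complement, then
\begin{equation}\label{MS}
z^{\top}(\bar{A}+I)z\geq(e^{\top}z)^{2}/\omega\qquad\text{for all }z\geq0.
\end{equation}
The use of a half-integer threshold to exclude unwanted local minimizers is due to Ahmadi and Zhang \cite{az}. The diagonal weight $1/2$ comes from Bomze \cite{bom}, and the grouping of clauses is a standard device \cite[Chapter 14]{cyg}. Our task is to fit these ideas into a covariance matrix whose margin depends only on the number of groups, and to control the local minimizers far from the degenerate point, with or without short positions.

\subsection{Construction of the market}
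Let $a=\lambda=1$, $\mu=0$ and $\beta=0$, so that only the budget constraint matters. In the penalized models let $\eta\geq1$ be rational. Take a 3-CNF formula with $M$ clauses and an integer $q$ with $20\leq q\leq M$. Divide the clauses into $q$ groups of at most $\lceil M/q\rceil$ clauses.

For each group, and each assignment of its variables which satisfies it, we create a \emph{candidate} asset. Two candidates are adjacent if they belong to different groups and agree on their common variables. This graph has clique number $q$ if the formula is satisfiable, and at most $q-1$ otherwise.

Let $z$ be the vector of candidate weights, $s_{i}$ its sum over group $i$, and $s=e^{\top}z$. For an assignment $u$ of the variables common to groups $i$ and $j$, let $z_{iju}$ be the total weight of the candidates of group $i$ which extend $u$. Define a symmetric matrix $W$ by
$$z^{\top}Wz=\sum_{i<j}\sum_{u}(z_{iju}-z_{jiu})^{2}+2q\sum_{i}s_{i}^{2}+s^{2}-3q\|z\|_{2}^{2}.$$
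Its diagonal is zero. Its other entries equal $0$ for adjacent candidates, equal $1$ for non-adjacent candidates of different groups, and lie in $[2q+1,3q]$ within a group. In particular $W\geq\bar{A}$ entrywise. Since $q\sum_{i}s_{i}^{2}\geq s^{2}$,
\begin{equation}\label{W}
z^{\top}Wz\geq3s^{2}-3q\|z\|_{2}^{2}\qquad\text{for all real }z.
\end{equation}

We add $m=3q$ \emph{base} assets with weights $y$, and write $x=(z,y)$, $Y=e^{\top}y$ and $S=s+Y$. Set
$$\gamma=\frac{1}{100q},\qquad\alpha=\frac{1}{2\eta-2\gamma},\qquad t=\frac{1-\alpha(1-2\gamma)}{m},$$
with $\alpha=0$ in the constrained models. Then $1/2\leq mt\leq1$. For $u\geq0$ let
$$\psi(u)=(1+u)^{-2}-1+2u=\frac{u^{2}(3+2u)}{(1+u)^{2}},\qquad g(u)=\psi(u)-\frac{\psi(t)}{t}u.$$
We have $0<\psi''\leq6$, and $u^{2}\leq\psi(u)\leq3u^{2}$ on $[0,1]$. The function $g$ is strictly convex and vanishes at $0$ and $t$, and
$$g_{1}:=g'(t)=\frac{1}{t}\int_{0}^{t}u\psi''(u)\,du\in(0,3t].$$
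Put
$$c_{1}=\frac{1}{m+\alpha g_{1}},\qquad2\chi=\frac{\gamma+\psi(t)/t}{m},\qquad2\chi'=\frac{2\gamma}{2q-1}+c_{1}g_{1}.$$
Because $q\geq20$,
\begin{equation}\label{chi}
0<2\chi\leq\frac{101\gamma}{3q}\leq2\gamma,\qquad0<2\chi'\leq\frac{2\gamma}{2q-1}+\frac{1}{3q^{2}}\leq2\gamma.
\end{equation}
The covariance matrix $Q$ of the market is defined by
\begin{equation}\label{Q}
x^{\top}Qx=\Big(1+\frac{\gamma}{2}\Big)\|x\|_{2}^{2}+\gamma z^{\top}Wz-\gamma S^{2}-\chi Y^{2}-\chi's^{2}.
\end{equation}

\begin{lemma}\label{lem5}
We have $Q\succeq0.9I$ and $Q_{ii}\leq1-\gamma/2$, and all entries of $Q-I$ are at most $0.03$ in absolute value. For fixed $\eta$, a rational matrix $R$ with zero column means and $R^{\top}R/T=Q$ can be computed from $Q$ in time polynomial in $n$. In Definition \ref{def2} one may take any coordinate vector as $x^{0}$, and $B=2$.
\end{lemma}

\begin{proof}
The bounds on the entries follow from (\ref{chi}), (\ref{Q}) and $3q\gamma=0.03$. By (\ref{W}), (\ref{chi}) and $S^{2}\leq2s^{2}+2Y^{2}$,
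$$x^{\top}Qx\geq\|x\|_{2}^{2}-3q\gamma\|z\|_{2}^{2}-3\gamma Y^{2}\geq0.97\|z\|_{2}^{2}+0.91\|y\|_{2}^{2}.$$
Gaussian elimination writes $Q/2$ as a positive rational combination of matrices $vv^{\top}$ with $v$ rational. A positive rational number is an integer divided by a square, and the binary expansion writes that integer as a sum of logarithmically many squares. So we obtain $Q/2=\sum_{j=1}^{N}v_{j}v_{j}^{\top}$ with rational $v_{j}$ and polynomial $N$. Take $T=4N^{2}$, and let the rows of $R$ be the vectors $\pm2Nv_{j}^{\top}$ together with zero rows. Finally, $F(x)\geq0.9\|x\|_{2}^{2}$ for all $x$, while $F\leq3/2$ at a coordinate vector. \qed
\end{proof}

\subsection{The local minimizers of the market}
At a local minimizer of any of the four models there is a number $\nu$ such that
\begin{equation}\label{kkt}
\begin{aligned}
2(Qx)_{i}+\sign(x_{i})(1+|x_{i}|)^{-2}&=\nu\qquad\text{if }x_{i}\neq0,\\
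2(Qx)_{i}+1&\geq\nu\qquad\text{if }x_{i}=0.
\end{aligned}
\end{equation}
In the constrained models $S=1$ and $\nu$ is the multiplier of the budget constraint. In the penalized models $\nu=2\eta(1-S)$.

\begin{lemma}\label{lem6}
Let $x=(z,y)$ be a local minimizer. Then $x\geq0$ and $s\leq1$, and $y=\bar{y}e$ with $0\leq t-\bar{y}\leq s/m$. Moreover, there is a number $\Gamma$ such that
\begin{equation}\label{cand}
\gamma((2W+I)z)_{v}+\psi(z_{v})=\Gamma\qquad\text{for all }v\in\supp(z),
\end{equation}
and
\begin{equation}\label{Gamma}
\Gamma\leq\frac{2\gamma s}{2q-1}+\frac{s^{2}}{3q^{2}},\qquad\quad\Gamma\geq\frac{2\gamma s}{2q-1}\quad\text{if }\bar{y}>0.
\end{equation}
\end{lemma}

\begin{proof}
1) The point $0$ is infeasible in the constrained models, and it violates (\ref{kkt}) in the penalized ones because $2\eta>1$. So $x\neq0$. Multiply (\ref{kkt}) by $x_{i}$ and sum. As $(1+u)^{-2}\geq0.9(1-2u)$ for $u\geq0$,
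$$\nu\geq\nu S=2x^{\top}Qx+\sum_{i}\frac{|x_{i}|}{(1+|x_{i}|)^{2}}\geq0.9\|x\|_{1}.$$
The first inequality holds because $\nu(1-S)$ equals $0$ or $\nu^{2}/(2\eta)$. At an entry of least absolute value, (\ref{kkt}), Lemma \ref{lem5} and $n\geq60$ give
$$\nu\leq1+(0.06+2/n)\|x\|_{1}\leq1+0.1\|x\|_{1}.$$
Hence $\nu>0$, $S\leq1$ and $\|x\|_{1}\leq5/4$. A negative entry would give
$$\nu=2((Q-I)x)_{i}-1-\psi(|x_{i}|)\leq0.06\|x\|_{1}-1<0.$$
Thus $x\geq0$ and $s\leq1$.

2) Put $U=\nu-1+2\gamma S$. In all four models $S=mt-\alpha U$. For the base assets, (\ref{kkt}) reads
$$\gamma y_{j}+\psi(y_{j})\geq U+2\chi Y,\qquad\text{with equality if }y_{j}>0.$$
The left side is strictly increasing in $y_{j}$ and vanishes at $0$, so all $y_{j}$ have a common value $\bar{y}$. By the choice of $\chi$ we get $U\leq g(\bar{y})$, with equality if $\bar{y}>0$. For the candidates, (\ref{kkt}) gives (\ref{cand}) with $\Gamma=U+2\chi's$.

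3) Let $w=t-\bar{y}$, so that $s=mw-\alpha U$. If $w<0$, then $U=g(\bar{y})>0$ and $s<0$, which is impossible. Hence $w\geq0$, $U\leq0$ and $w\leq s/m$. By Taylor's formula,
$$g(\bar{y})=-g_{1}w+\varrho,\qquad0\leq\varrho\leq3w^{2}\leq\frac{s^{2}}{3q^{2}}.$$
Substituting $w=(s+\alpha U)/m$ in $U\leq g(\bar{y})$ gives $U\leq-c_{1}g_{1}s+c_{1}m\varrho$. Therefore
$$\Gamma\leq\frac{2\gamma s}{2q-1}+c_{1}m\varrho,\qquad\text{with equality if }\bar{y}>0.$$
Since $0<c_{1}m\leq1$, this proves (\ref{Gamma}). \qed
\end{proof}

\begin{theorem}\label{thm4}
(The gap) Consider any of the four models for the market (\ref{Q}). If the formula is unsatisfiable, then $\bar{x}=(0,te)$ is the only local minimizer. If it is satisfiable, then every local minimizer has $\|z\|_{1}>\gamma^{2}$.
\end{theorem}

\begin{proof}
A local minimizer exists because $F$ is coercive. By Lemma \ref{lem6}, a local minimizer with $s=0$ equals $\bar{x}$.

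1) Let the formula be unsatisfiable, and suppose that a local minimizer has $s>0$. Multiplying (\ref{cand}) by $z_{v}$ and summing, we get
\begin{equation}\label{sum}
\gamma z^{\top}(2W+I)z+\sum_{v}z_{v}^{3}\leq s\Gamma\leq\frac{2\gamma s^{2}}{2q-1}+\frac{s^{3}}{3q^{2}}.
\end{equation}
By (\ref{chi}) the right side is at most $2\gamma s^{2}$. So $z^{\top}Wz\leq s^{2}$, and (\ref{W}) gives $\|z\|_{2}^{2}\geq2s^{2}/(3q)$. Now (\ref{MS}) and the Cauchy--Schwarz inequality yield
$$\gamma z^{\top}(2W+I)z\geq\frac{\gamma s^{2}}{q-1}>\frac{2\gamma s^{2}}{2q-1},\qquad\sum_{v}z_{v}^{3}\geq\frac{\|z\|_{2}^{4}}{s}\geq\frac{4s^{3}}{9q^{2}}>\frac{s^{3}}{3q^{2}}.$$
This contradicts (\ref{sum}).

2) Let the formula be satisfiable, and let $\mathbf{1}_{C}$ be the indicator vector of a clique of size $q$. For small $u\geq0$ the point
$$x(u)=\big((u/q)\mathbf{1}_{C},\ (t-c_{1}u)e\big)$$
is feasible, since $c_{1}m=1$ in the constrained models. At $\bar{x}$ all the relations (\ref{kkt}) hold with equality for $\nu=1-2\gamma mt$, and this number equals $2\eta(1-mt)$ in the penalized models. So the derivative of $F(x(u))$ at $u=0$ vanishes. The second derivative is
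$$\frac{\gamma}{q}-2\chi'+mc_{1}^{2}\big(\gamma+\psi'(t)-2\chi m\big)+(2\eta-2\gamma)(1-c_{1}m)^{2},$$
where the last term is absent in the constrained models. Since $\gamma+\psi'(t)-2\chi m=g_{1}$ and $1-c_{1}m=\alpha g_{1}c_{1}$, in all cases it equals
$$\frac{\gamma}{q}-2\chi'+c_{1}^{2}g_{1}(m+\alpha g_{1})=\frac{\gamma}{q}-\frac{2\gamma}{2q-1}<0.$$
Thus $\bar{x}$ is not a local minimizer.

3) It remains to exclude a local minimizer with $0<s\leq\gamma^{2}$. If two candidates $v,v'\in\supp(z)$ were not adjacent, the direction $h$ which moves unit weight from $v'$ to $v$ would satisfy
$$h^{\top}(H-D(x))h\leq2+\gamma-2\gamma W_{vv'}-(2-3s)\leq3s-\gamma<0.$$
So $\supp(z)$ is a clique, of some size $j\leq q$. Summing (\ref{cand}) over it gives $\gamma s+\sum_{v}\psi(z_{v})=j\Gamma$. Here $0\leq\sum_{v}\psi(z_{v})\leq3s^{2}$, and both bounds in (\ref{Gamma}) apply because $\bar{y}\geq t-s/m>0$. Hence
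$$\gamma s\,\Big|1-\frac{2j}{2q-1}\Big|\leq3s^{2}.$$
The integer $2q-1-2j$ is odd, so $s\geq\gamma/(6q)>\gamma^{2}$, which is a contradiction. \qed
\end{proof}

\begin{remark}\label{rem1}
In the penalized models, $\bar{x}$ is stationary and the Hessian on its support, $(\gamma+\psi'(t))I+2(\eta-\gamma-\chi)ee^{\top}$, is positive definite. The step sizes allowed in \cite{cui} are less than $1$ here, so the thresholding subproblems are strictly convex. Therefore $\bar{x}$ is a fixed point of IFPT and INFPT with $\lambda$ held fixed. For a satisfiable formula it is nevertheless at distance more than $\gamma^{2}$ from every local minimizer.
\end{remark}

\subsection{An exponent of order $1/\delta$ is necessary}
By the sparsification lemma \cite{ipz}, the Exponential Time Hypothesis (ETH) is equivalent to the following statement: there is $c_{0}>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{c_{0}M})$.

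\begin{theorem}\label{thm5}
(Lower bound) Consider the local minimization problem for any of the four models, restricted to $a=\lambda=1$, $B=2$, $\varepsilon=\delta^{2}$ and, in the penalized models, any fixed rational $\eta\geq1$.
\begin{description}
\item[$\mathrm{1)}$] Under ETH there are absolute constants $c,\delta_{0}>0$ such that, for every fixed rational $\delta\in(0,\delta_{0}]$, no deterministic algorithm solves the problem in time $O(L^{c/\delta})$.
\item[$\mathrm{2)}$] Unless $\mathrm{P}=\mathrm{NP}$, no deterministic algorithm solves the problem in time polynomial in $L$ and $1/\delta$.
\end{description}
\end{theorem}

\begin{proof}
By Lemma \ref{lem5}, the market has margin $\delta$ whenever $\delta\leq\gamma/2=1/(200q)$. By Theorem \ref{thm4}, the candidate part of any correct output has $\ell_{1}$-norm at most $\delta^{2}$ if the formula is unsatisfiable, and more than $\gamma^{2}-\delta^{2}\geq3\delta^{2}$ if it is satisfiable. So the output decides the formula.

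1) Let $\delta\leq1/4000$ and $q=\lfloor1/(200\delta)\rfloor$, so that $q\geq20$ and $1/\delta\leq400q$. The market has $n\leq q8^{\lceil M/q\rceil}+3q$ assets. For fixed $\delta$ and $\eta$, both $L$ and the time of the construction are therefore $O(2^{C_{3}M/q})$, with an absolute constant $C_{3}$. An algorithm running in time $O(L^{c/\delta})$ would decide the formula in time
$$O\big(2^{400C_{3}\delta M}+2^{400C_{3}cM}\big).$$
This contradicts ETH when $c$ and $\delta_{0}$ are at most $c_{0}/(400C_{3})$.

2) Take $q=M$ and $\delta=1/(200M)$. Then $n\leq10M$, and the construction takes polynomial time. \qed
\end{proof}

\section{Conclusions}\label{sec6}
We have examined how far two guarantees for the fraction models of \cite{cui} can be strengthened on instances with margin $\delta$. A lower bound on the nonzero weights which is uniform in $\eta$ holds for all but about $2/\delta$ positions, and this count is essentially attained in the constrained models. Stationarity can be replaced by proximity to a true local minimizer in time $(LB/\delta)^{O(1/\delta)}$, and under ETH the exponent must have order $1/\delta$, even when only the budget constraint is present.

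The constants in the two exponents do not match, and we do not know whether the dependence on $B$ can be made logarithmic. The algorithm is meant as a complexity bound rather than a practical method. The hard markets are tuned so that one stationary point is exactly degenerate, so the lower bound concerns the worst case only.

\end{document}
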